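\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{\mathfrak{R}_N}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Weight decay and low-rank bias:\\ the optimal exponents of the batch size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Yi and Yang proved that if all mini-batch gradients of a two-layer ReLU network with weight decay $\mu$ have norm at most $\vep$, then the hidden weight matrix lies within Frobenius distance $2B\vep/\mu$ of rank one, where $B$ is the batch size. Under the same assumption, with $N\ge 2B$ samples, we replace the factor $2B$ by $O(1+(B^2/N)^{1/6})$. The batch size therefore disappears from the estimate once $N\ge B^2$. For $N=2B$, explicit critical points show that the order $B^{1/6}$ is optimal. In spectral norm the factor is at most $5$. For a fully connected layer of a network of any depth, we show that the optimal Frobenius factor is $\Theta(1+B^{1/4}/\sqrt{\ln(N/B)})$ for all $N\ge2B$. Finally, we extend the generalization bound of Chen, Yi and Yang from vanishing batch gradients to small ones.
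\end{abstract}

\section{Introduction}

A neural network $\phi_\theta$ is judged by its population loss and trained on its empirical loss,
\[
F(\theta)=\E_z[l(z,\phi_\theta)],\qquad \hat F(\theta)=\frac1N\sum_{i=1}^N l(z_i,\phi_\theta),
\]
where $z,z_1,\dots,z_N$ are i.i.d. The difference $F(\theta)-\hat F(\theta)$ is the generalization error. Bounds obtained by counting parameters are weak for large networks. They improve if training confines $\theta$ to a smaller set, such as a neighborhood of the networks with low-rank weight matrices. The benefit then depends on the radius of that neighborhood.

Chen, Yi and Yang~\cite{chen} estimated this radius for two-layer ReLU networks trained by stochastic gradient descent (SGD) with weight decay (WD). They assume that every batch of size $B$ has gradient of norm at most $\vep$. For WD of constant strength $\mu$, their main theorem places the hidden weight matrix within $2B\vep/\mu$ of a rank-one matrix. When the strength varies with the sample, they obtain rank two, again with an error linear in $B$. They also ask whether the analysis extends to deeper networks.

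We show that the true loss in the batch size is much smaller, and that it depends on the depth. Table~\ref{tab} compares the bounds.

\begin{table}[htbp]
\centering\small
\caption{Bounds on the best factor $C$ such that the weight matrix is within $C\vep/\mu$ of rank one. All rows use Assumption~\ref{ass}. The new bounds are for $N\ge2B$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Paper & Architecture & Norm & Upper bound & Lower bound\\
\midrule
\cite{chen} & Two layers & Frobenius & $2B$ & none\\
This paper & Two layers & Frobenius & $O(1+(B^2/N)^{1/6})$ & $\Omega(1+(B^3/N^2)^{1/6})$\\
This paper & Any depth & Frobenius & $O(1+B^{1/4}/\sqrt{\ln(N/B)})$ & same order\\
This paper & Any depth & Spectral & $5$ & same order\\
\bottomrule
\end{tabular}
\end{table}

\noindent The paper makes three contributions.
\begin{itemize}
\item \textbf{The optimal exponent for two layers is $1/6$.}
Theorem~\ref{thm:main} gives the factor $O(1+(B^2/N)^{1/6})$, with rank one even for sample-dependent WD. This is optimal up to an absolute constant when $N\ge B^2$. By Theorem~\ref{thm:lower2}, it is also optimal when $N/B$ is bounded. Between these two regimes our bounds do not match.
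\item \textbf{The optimal exponent for deeper networks is $1/4$.}
Theorems~\ref{thm:deep} and~\ref{thm:lower3} determine the best factor up to an absolute constant for every $N\ge2B$. Three layers suffice for the lower bound. In spectral norm there is no loss in $B$ at any depth (Theorem~\ref{thm:spec}).
\item \textbf{Small batch gradients suffice for generalization.}
The generalization theorem of~\cite{chen} requires $\vep=0$. Theorem~\ref{thm:gen} allows $\vep>0$ and gives the rate $\sqrt{(m+n)\ln(2m)/N}$ for width $m$ and input dimension $n$. The value of $\vep$ affects only the prefactor.
\end{itemize}

\subsection{Discussion of related works}

The closest work is~\cite{chen}, from which we take the model and the assumption. The case of vanishing batch gradients was treated earlier by Xu et al.~\cite{xu} for normalized weights. The proof in~\cite{chen} subtracts the gradients of two batches that differ in one sample, which costs the factor $2B$. We use the batches to control the distribution of the sample gradients in every direction. We know of no earlier improvement of that factor and no earlier lower bound for it.

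Other results on low-rank bias have different hypotheses and are not directly comparable with ours. Galanti et al.~\cite{galanti} unroll SGD with learning rate $\eta$. If the ratio of successive weight norms tends to one, they approximate a fully connected layer to relative error $\tau$ with rank $O(B\ln(2/\tau)/(\eta\mu))$. Timor, Vardi and Shamir~\cite{timor} study minimum-norm interpolation by sufficiently deep networks. At stationary points, Zangrando et al.~\cite{zangrando} bound the distance to low rank by the cluster variation of hidden features, and Kuzborskij and Abbasi-Yadkori~\cite{kuz} bound a harmonic mean of stable ranks across layers. Liang, Jacobs and Mont\'ufar~\cite{liang} bound the number of neuron directions in a mean-field limit of noisy SGD.

Two of our devices are borrowed from other subjects. The proof of Theorem~\ref{thm:main} samples neuron directions in the spirit of Maurey's empirical method~\cite{pisier}. The example in Theorem~\ref{thm:lower2} uses incidence vectors of polynomial graphs over a finite field, as in DeVore's compressed sensing matrices~\cite{devore}. All proofs are in the appendix.

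\section{Low-rank bias of mini-batch SGD}

\subsection{Setup}

We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product. The singular values of $V$ are $s_1(V)\ge s_2(V)\ge\cdots$, padded with zeros. Thus $s_2(V)$ is the spectral distance from $V$ to the matrices of rank at most one. Set
\[
\dist_k(V)=\min_{\rank \tilde V\le k}\|V-\tilde V\|_F .
\]

A two-layer ReLU network is a function
\begin{equation}\label{eq:net}
\phi_\theta(x)=U\sigma(Vx+b),\qquad U\in\R^{1\times m},\quad V\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
where $\theta=[U,V,b]$ and $\sigma(t)=\max\{t,0\}$ acts entrywise. For a sample $z_i=(x_i,y_i)$, the gradient of $\frac12|\phi_\theta(x_i)-y_i|^2$ with respect to $V$ is
\begin{equation}\label{eq:G}
G_i=(\phi_\theta(x_i)-y_i)\,D_iU^\top x_i^\top,\qquad D_i=\operatorname{diag}\big(\sigma'(Vx_i+b)\big).
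\end{equation}
Any convention $\sigma'(0)\in[0,1]$ is allowed. That $\rank G_i\le1$ is the starting point of~\cite{galanti,chen}. We also need a fact about signs.

\begin{lemma}\label{lem:sign}
There is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that, for every $i$, the matrix $\Sigma G_i$ is the product of an entrywise nonnegative column vector and a row vector.
\end{lemma}

\subsection{Batch gradients of SGD with weight decay}

The regularized training loss is
\begin{equation}\label{eq:loss}
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N|\phi_\theta(x_i)-y_i|^2+\frac{\mu_U}2\|U\|_F^2+\frac{\mu}2\|V\|_F^2+\frac{\mu_b}2\|b\|^2 .
\end{equation}
As in~\cite{chen}, we allow the decay on $V$ to have a strength $g_i>0$ that depends on the sample. Put
\[
H_i=G_i+g_iV,\qquad \mu=\min_i g_i .
\]
The gradient of a batch is the average of $H_i$ over that batch. The loss~\eqref{eq:loss} is the case $g_i\equiv\mu$. The following is the assumption of the main theorem of~\cite{chen}, except that we also allow $B=1$ and $\vep=0$.

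\begin{assumption}\label{ass}
The batch size satisfies $1\le B<N$, and for some $\vep\ge0$,
\[
\Big\|\frac1B\sum_{i\in S}H_i\Big\|_F\le\vep\qquad\text{for every }S\subset[N]\text{ with }|S|=B .
\]
\end{assumption}

We first translate it into information on single samples.

\begin{lemma}\label{lem:batch}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:strong}
\frac1N\sum_{i=1}^N\|H_i\|_F^2\le\frac{B(N-1)}{N-B}\,\vep^2,\qquad \max_i\|H_i\|_F\le(2B-1)\vep .
\end{equation}
If $N\ge2B$, then for every matrix $A$ and every batch $S$ of size $B$,
\begin{equation}\label{eq:weak}
\frac1N\sum_{i=1}^N|\ip{H_i}{A}|\le2\vep\|A\|_F,\qquad \frac1B\sum_{i\in S}|\ip{H_i}{A}|\le3\vep\|A\|_F .
\end{equation}
\end{lemma}

\subsubsection{Low-rank bias of a general layer}

In this subsection $G_1,\dots,G_N$ are \emph{arbitrary matrices of rank at most one}. By the chain rule, this covers every weight matrix that is applied to a single vector per sample, whatever the depth, the activations, the output dimension and the differentiable per-sample loss.

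\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass},
\[
\dist_1(V)\le\min\left\{\frac1\mu\sqrt{\frac{B(N-1)}{N-B}},\ \frac{2B-1}{\max_i g_i}\right\}\vep .
\]
\end{proposition}

This elementary bound already contains the main theorem of~\cite{chen} for all $B<N$. Indeed, the constant there is $2B/\mu$ for constant $g$, and $2B/|g_i-g_j|$, with rank two, when $g_i\neq g_j$. To go below $\sqrt B$ we use~\eqref{eq:weak}, whose right-hand sides do not involve $B$.

\begin{theorem}\label{thm:spec}
If Assumption~\ref{ass} holds and $N\ge2B$, then $s_2(V)\le5\vep/\mu$.
\end{theorem}

\begin{theorem}\label{thm:deep}
If Assumption~\ref{ass} holds and $N\ge2B$, then
\[
\dist_1(V)\le24\left(1+\frac{B^{1/4}}{\sqrt{\ln(N/B)}}\right)\frac\vep\mu .
\]
\end{theorem}

\subsubsection{Low-rank bias of a two-layer network}

Lemma~\ref{lem:sign} leads to a further polynomial gain, which is our main result.

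\begin{theorem}\label{thm:main}
Let the two-layer network~\eqref{eq:net} satisfy Assumption~\ref{ass} with $N\ge2B$. Then
\[
\dist_1(V)\le K(B,N)\,\frac\vep\mu,\qquad
K(B,N)=\min\left\{\sqrt{2B},\ \max\Big\{212,\ 66\Big(\frac{B^2}{N}\Big)^{1/6}\Big\}\right\}.
\]
In particular $K(B,N)=O(B^{1/6})$, and $K(B,N)\le212$ whenever $N\ge B^2$.
\end{theorem}

Here is the idea of the proof. After removing the top singular direction, we compare $V$ with the gradient of a typical sample. By nonnegativity, their inner product is a weighted average of contributions from the neurons, so much of it must come from neurons with a large contribution. The second inequality of~\eqref{eq:weak} shows that such neurons are rare. Concentrating on a rare set forces the sample gradient to have a large norm, which~\eqref{eq:strong} limits.

The proof uses the model only through Lemma~\ref{lem:sign}. It therefore also applies to the last hidden layer of a deep network with scalar linear output, a nondecreasing activation and a differentiable loss. We have not optimized the absolute constants, and for small batches the numerical gain comes from $\sqrt{2B}$ and Theorem~\ref{thm:spec}. For the values $B=64$ and $N=9000$ used in~\cite{chen}, the factor $128$ drops below $11.4$ in Frobenius norm and to $5$ in spectral norm.

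\section{Generalization Error Analysis}

\subsection{Preliminaries}

In this section $C$ denotes absolute constants. Inputs lie in a set $\mathcal X\subset\{x:\|x\|\le R\}$ and labels lie in $[-L,L]$. Let $[t]_L$ be the point of $[-L,L]$ nearest to $t$. We use the loss $l(z,f)=|[f(x)]_L-y|^2$, which is the square loss whenever $|f|\le L$, as is assumed in~\cite{chen}. For a class $\mathcal F$ of real functions on $\mathcal X$, let
\[
\Rad(\mathcal F)=\sup_{x_1,\dots,x_N\in\mathcal X}\ \E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\omega_if(x_i)\Big|,
\]
where the $\omega_i$ are independent uniform signs. We use three known facts.
\begin{enumerate}
\item[(F1)] ReLU networks with a fixed architecture of at most three layers, $W$ parameters and $k$ units have pseudo-dimension at most $CW\ln(2k)$ \cite[Theorem~7]{bhlm}.
\item[(F2)] A class with values in $[-T,T]$ and pseudo-dimension at most $p$, where $p\ge1$, satisfies $\Rad\le CT\sqrt{p/N}$. This is Haussler's covering bound~\cite{haussler} combined with Dudley's entropy integral~\cite[Chapter~8]{vershynin}.
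\item[(F3)] By symmetrization, contraction and bounded differences~\cite{bm}, with probability at least $1-\delta$,
\[
\sup_{f\in\mathcal F}\Big|\E_z\, l(z,f)-\frac1N\sum_{i=1}^Nl(z_i,f)\Big|\le CL\,\Rad(\mathcal F)+CL^2\sqrt{\frac{\ln(2/\delta)}N}.
\]
\end{enumerate}

\subsection{Generalization error of a nearly rank-one network}

\begin{theorem}\label{thm:gen}
Fix $B\le N/2$, $\vep\ge0$ and $\mu,R_U>0$, and put $\Delta=RR_UK(B,N)\vep/\mu$. With probability at least $1-\delta$ over the sample, every network~\eqref{eq:net} with $\|U\|_F\le R_U$ that satisfies Assumption~\ref{ass} with all $g_i\ge\mu$ obeys
\[
|F(\theta)-\hat F(\theta)|\le CL^2\sqrt{\frac{\ln(2/\delta)}N}+CL(L+\Delta)\sqrt{\frac{(m+n)\ln(2m)}N}.
\]
If $\vep=0$, the bound holds with $\Delta=0$ and no restriction on $U$.
\end{theorem}

For $\vep=0$ this is the bound of~\cite{chen}, with a factor $\sqrt{\ln N}$ removed by standard chaining. The new point is that the same order holds for all $\vep\le L\mu/(RR_UK(B,N))$, with no bound imposed on $b$ or on $s_1(V)$.

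\section{Extremal Examples}

We now show that the exponents cannot be lowered. Throughout this section $\vep,\mu,\mu_U,\mu_b>0$ are arbitrary and $g_i\equiv\mu$.

At any depth, take $V=\frac{\vep}{2\mu}I_4$ and labels that the network fits exactly. Then Assumption~\ref{ass} holds for every $B<N$, and
\begin{equation}\label{eq:trivial}
s_2(V)=\frac{\vep}{2\mu},\qquad \dist_1(V)\ge\dist_2(V)=\frac{\vep}{\sqrt2\,\mu}.
\end{equation}
Hence Theorem~\ref{thm:spec} is optimal up to an absolute constant, and so is Theorem~\ref{thm:main} when $N\ge B^2$.

\subsection{Two layers}

\begin{theorem}\label{thm:lower2}
Let $N\ge64$ and $1\le B<N$. There are $N$ samples and a network~\eqref{eq:net} with $m=n\le4N^{2/3}$ such that no pre-activation vanishes on the samples, $\theta$ is a critical point of~\eqref{eq:loss} in all of $U,V,b$, Assumption~\ref{ass} holds, and
\[
\dist_k(V)\ge\frac1{10N^{1/3}}\sqrt{\frac{BN}{N-B}}\;\frac\vep\mu\qquad\text{for every }k\le N^{2/3}/4 .
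\]
\end{theorem}

For $N=2B$ the right-hand side is at least $B^{1/6}\vep/(13\mu)$. The exponent $1/6$ is therefore optimal even at exact critical points, and even if approximants of rank up to $B^{2/3}/4$ are allowed. For $N=B+1$ the lower bound has order $B^{2/3}$, so the condition $N\ge2B$ in Theorem~\ref{thm:main} cannot simply be dropped.

\subsection{Three layers}

\begin{theorem}\label{thm:lower3}
For every $N\ge2B$ there are $N$ samples and a three-layer ReLU network with scalar output whose first weight matrix $V$ satisfies Assumption~\ref{ass} for the square loss, and
\[
\dist_1(V)\ge\dist_2(V)\ge\frac1{100}\left(1+\frac{B^{1/4}}{\sqrt{\ln(N/B)}}\right)\frac\vep\mu .
\]
\end{theorem}

This matches Theorem~\ref{thm:deep} and separates two layers from three. With two layers, $N\ge B^2$ samples guarantee a bounded factor. With three or more, such a guarantee holds exactly when $\ln(N/B)=\Omega(\sqrt B)$.

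\section{Discussion}

When a batch contains at most half of the data, the worst-case dependence of the low-rank estimate on the batch size is $B^{1/6}$ for two layers and $B^{1/4}$ for a general fully connected layer. In spectral norm there is no dependence. The sign structure in Lemma~\ref{lem:sign} accounts for the difference between the two exponents.

Like the theorem of~\cite{chen}, our results concern parameters at which \emph{all} batch gradients are small. We do not prove that SGD reaches such parameters with a given $\vep$, or that it reaches our examples. Two further questions remain. For two layers and $B\ll N\ll B^2$, we only place the optimal factor between the orders $1+(B^3/N^2)^{1/6}$ and $1+(B^2/N)^{1/6}$. We also do not treat layers with shared weights, such as convolutions, whose sample gradients can have rank greater than one.

\begin{thebibliography}{99}
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.
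\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.
\bibitem{chen} K.~Chen, C.~Yi and H.~Yang. Towards better generalization: weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.
\bibitem{devore} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23:918--925, 2007.
\bibitem{galanti} T.~Galanti, Z.~S. Siegel, A.~Gupte and T.~Poggio. SGD with weight decay secretly minimizes the ranks of your neural networks. \emph{Conference on Parsimony and Learning}, PMLR 280:1388--1412, 2025. See also arXiv:2206.05794.
\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem{kuz} I.~Kuzborskij and Y.~Abbasi-Yadkori. Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340, 2025.
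\bibitem{liang} S.~Liang, T.~Jacobs and G.~Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{timor} N.~Timor, G.~Vardi and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{Algorithmic Learning Theory}, 2023.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xu} M.~Xu, A.~Rangamani, Q.~Liao, T.~Galanti and T.~Poggio. Dynamics in deep classifiers trained with the square loss: normalization, low rank, neural collapse, and generalization bounds. \emph{Research}, 6:0024, 2023.
\bibitem{zangrando} E.~Zangrando, P.~Deidda, S.~Brugiapaglia, N.~Guglielmi and F.~Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991.
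\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of the upper bounds}

If Assumption~\ref{ass} holds with $\vep=0$, it holds with every $\vep>0$. In proving the results of Section~2 we may therefore assume $\vep>0$.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Choose $\Sigma$ so that $\Sigma U^\top$ is nonnegative. Diagonal matrices commute, so by~\eqref{eq:G} the matrix $\Sigma G_i$ is the product of the nonnegative vector $D_i\Sigma U^\top$ and the row $(\phi_\theta(x_i)-y_i)x_i^\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
A uniformly random batch $S$ contains a given index with probability $B/N$, and a given pair with probability $B(B-1)/(N(N-1))$. Hence
\[
B^2\vep^2\ge\E\Big\|\sum_{i\in S}H_i\Big\|_F^2
=\frac{B(N-B)}{N(N-1)}\sum_{i=1}^N\|H_i\|_F^2+\frac{B(B-1)}{N(N-1)}\Big\|\sum_{i=1}^NH_i\Big\|_F^2 .
\]
This gives the first part of~\eqref{eq:strong}. As in~\cite{chen}, comparing two batches that differ in one sample gives $\|H_i-H_j\|_F\le2B\vep$. For a batch $S$ containing $i$,
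\[
H_i=\frac1B\sum_{j\in S}H_j+\frac1B\sum_{j\in S\setminus\{i\}}(H_i-H_j),
\]
so $\|H_i\|_F\le\vep+2(B-1)\vep$.

Now let $N\ge2B$ and $A\ne0$. Put $h_i=\ip{H_i}{A}/(\vep\|A\|_F)$ and $h(T)=\sum_{i\in T}h_i$. Then $|h(S)|\le B$ for every batch $S$. Averaging over the batches contained in $T$ gives
\[
|h(T)|\le|T|\qquad\text{if }|T|\ge B .
\]
If $|T|\le B$, the complement of $T$ has at least $B$ elements, so the mean $\bar h$ of the $h_i$ on it lies in $[-1,1]$. Completing $T$ to a batch uniformly at random gives $|h(T)+(B-|T|)\bar h|\le B$. Thus
\[
|h(T)|\le2B-|T|\qquad\text{if }|T|\le B .
\]
Split a batch $S$ in two according to the sign of $h_i$. This yields $\sum_{i\in S}|h_i|\le4B-B=3B$. When $[N]$ is split in the same way, one part has at least $B$ elements, so $\sum_i|h_i|\le N+2B\le2N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For each $i$, the matrix $-G_i/g_i$ has rank at most one and lies at distance $\|H_i\|_F/g_i$ from $V$. Apply~\eqref{eq:strong} to an index that minimizes $\|H_i\|_F$, and to one that maximizes $g_i$.
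\end{proof}

\paragraph{Normalization.}
In the next three proofs $N\ge2B$, and $\E_i$ and $\Prob_i$ refer to a uniform index $i\in[N]$. Set
\[
M=\frac\mu\vep V,\qquad X_i=-\frac{\mu}{\vep g_i}G_i,\qquad Z_i=X_i-M=-\frac{\mu}{\vep g_i}H_i .
\]
Each $X_i$ has rank at most one. Since $\mu/g_i\le1$, Lemma~\ref{lem:batch} gives
\begin{align}
\E_i\|Z_i\|_F^2&\le2B,\label{eq:N1}\\
\E_i|\ip{Z_i}{A}|&\le2\|A\|_F&&\text{for all }A,\label{eq:N2}\\
\sum_{i:\ |\ip{Z_i}{A}|>3}|\ip{Z_i}{A}|&\le3B&&\text{whenever }\|A\|_F\le1.\label{eq:N3}
\end{align}
For~\eqref{eq:N3}, note that by~\eqref{eq:weak} the index set of the sum cannot contain a batch. It is therefore contained in a batch, and~\eqref{eq:weak} applies again.

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
We may assume $m,n\ge2$. Use the singular bases of $M$, so that its upper left $2\times2$ block is $\operatorname{diag}(s_1(M),s_2(M))$. Fix $i$ and write $X=X_i$ and $Z=Z_i$. Since $\rank X\le1$, we have $X_{11}X_{22}=X_{12}X_{21}=Z_{12}Z_{21}$. Therefore
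\[
s_2(M)-\max\{|Z_{11}|,|Z_{22}|\}\le\min\{|X_{11}|,|X_{22}|\}\le\tfrac12(|Z_{12}|+|Z_{21}|).
\]
It follows that
\[
2s_2(M)\le|Z_{11}+Z_{22}|+|Z_{11}-Z_{22}|+|Z_{12}|+|Z_{21}| .
\]
Averaging over $i$ and using~\eqref{eq:N2} gives $s_2(M)\le2\sqrt2+2<5$.
\end{proof}

\paragraph{Removing the top singular direction.}
Let $v_1$ be a top right singular vector of $M$. Multiply $M$, $X_i$ and $Z_i$ on the right by $I-v_1v_1^\top$, and keep the same names. This preserves $\rank X_i\le1$ and \eqref{eq:N1}--\eqref{eq:N3}, because an orthogonal projection is self-adjoint and does not increase Frobenius norms. By Theorem~\ref{thm:spec} and Proposition~\ref{prop:basic}, we now have
\begin{equation}\label{eq:N4}
\|M\|_2\le5,\qquad \rho\coloneqq\|M\|_F=\frac\mu\vep\dist_1(V)\le\sqrt{2B}.
\end{equation}
The next two proofs bound $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\ell=\ln(N/B)$ and $d=\max\{1,\lfloor\ell/\ln81\rfloor\}$, so that $d\ge\ell/9$. Adding zero rows and columns if necessary, assume $m,n\ge d$. Let $\bar X=\E_iX_i$. By~\eqref{eq:N2}, $\|\bar X-M\|_F\le2$. The nuclear and Frobenius norms agree on matrices of rank at most one, so
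\begin{equation}\label{eq:nuc}
\sum_js_j(\bar X)\le\E_i\|X_i\|_F\le\rho+\sqrt{2B}\le2\sqrt{2B}.
\end{equation}

We claim that $\sum_{j\le d}s_j(\bar X)\le22$. If $d=1$, this follows from $\|\bar X\|_2\le5+2$. Otherwise $81^d\le N/B$. Let the columns of $P$ and $Q$ be the top $d$ left and right singular vectors of $\bar X$. The unit sphere of $\R^d$ has a $1/4$-net $\mathcal N$ with at most $9^d$ points, and $\|Y\|_2\le2\max_{u,v\in\mathcal N}|u^\top Yv|$ for every $d\times d$ matrix $Y$ \cite[Chapter~4]{vershynin}. Applying~\eqref{eq:N3} to each matrix $A=(Pu)(Qv)^\top$ gives
\[
\E_i\max_{u,v\in\mathcal N}|u^\top P^\top Z_iQv|\le3+81^d\,\frac{3B}N\le6 .
\]
The trace of a matrix of rank at most one is bounded by its spectral norm. Hence, by~\eqref{eq:N4},
\[
\sum_{j\le d}s_j(\bar X)=\E_i\operatorname{tr}(P^\top X_iQ)\le\E_i\|P^\top X_iQ\|_2\le2(5+6)=22 .
\]

The claim gives $s_j(\bar X)\le22/d$ for $j>d$. Together with~\eqref{eq:nuc}, it yields
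\[
\|\bar X\|_F^2\le22^2+\frac{44\sqrt{2B}}d .
\]
Thus $\rho\le2+\|\bar X\|_F\le24+8B^{1/4}/\sqrt d\le24+24B^{1/4}/\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:N4}, it suffices to assume $\rho\ge212$ and prove $\rho\le66(B^2/N)^{1/6}$. Multiply $M$, $X_i$ and $Z_i$ on the left by the matrix $\Sigma$ of Lemma~\ref{lem:sign}. This preserves \eqref{eq:N1}--\eqref{eq:N4}, and now
\[
X_i=\xi_i\eta_i^\top,\qquad \xi_i=(\xi_{ij})_{j\le m}\in[0,\infty)^m,\quad \eta_i\in\R^n .
\]
Write row $j$ of $M$ as $\rho\,p_jw_j^\top$, with $p_j\ge0$ and $\|w_j\|=1$. Then $p=(p_j)_{j\le m}$ is a unit vector.

\medskip\noindent\emph{Step 1: a bound on an average of the neuron directions.}
Define a linear map $\Lambda:\R^{m\times n}\to\R^n$ by
\[
\Lambda(Y)=\sum_jp_j\,(Yw_j)_j\,w_j .
\]
Then $\Lambda(M)=\rho\sum_jp_j^2w_j=M^\top p$, which has norm at most $5$. For $\gamma\in\R^n$ we have $\ip{\Lambda(Y)}{\gamma}=\ip{Y}{A_\gamma}$, where row $j$ of $A_\gamma$ is $p_j\ip{w_j}{\gamma}w_j^\top$. If $\gamma$ is a standard Gaussian vector, then $\E_\gamma\|A_\gamma\|_F^2=1$. By~\eqref{eq:N2},
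\[
\E_i\|\Lambda(Z_i)\|=\sqrt{\pi/2}\;\E_\gamma\E_i|\ip{Z_i}{A_\gamma}|\le\sqrt{2\pi}.
\]
Consequently
\begin{equation}\label{eq:Lambda}
\E_i\|\Lambda(X_i)\|\le5+\sqrt{2\pi}<8 .
\end{equation}

\medskip\noindent\emph{Step 2: few neurons are strongly correlated with a typical sample.}
Put
\[
\zeta_i=X_i^\top p=\ip{\xi_i}{p}\,\eta_i,\qquad J_i=\{j:|\ip{\zeta_i}{w_j}|\ge\rho/2\},\qquad \alpha_i=\sum_{j\in J_i}p_j^2 .
\]
Let $k=\lfloor(\rho/212)^2\rfloor\ge1$ and $r=2\sqrt k$, so that $\rho/2\ge53r$. Fix $v$ with $\|v\|\le r$. We have $\ip{\zeta_i}{v}=p^\top Mv+\ip{Z_i}{pv^\top}$ and $|p^\top Mv|\le5r$. Hence $|\ip{\zeta_i}{v}|\ge\rho/2$ implies $|\ip{Z_i}{pv^\top/r}|\ge48$. By~\eqref{eq:N3}, this happens for at most $B/16$ indices:
\begin{equation}\label{eq:tail}
\Prob_i\big(|\ip{\zeta_i}{v}|\ge\rho/2\big)\le\frac B{16N}\qquad\text{whenever }\|v\|\le r .
\end{equation}

Now take $v=\sum_{t=1}^k\omega_tw_{j_t}$. Here $j_t=j$ with probability $p_j^2$, the $\omega_t$ are uniform signs, and all these variables are independent. Fix $i$. With probability $1-(1-\alpha_i)^k$, some $j_t$ belongs to $J_i$. Condition on indices $j_1,\dots,j_k$ for which this happens, and fix such a $t$. For any values of the other signs, at least one value of $\omega_t$ gives $|\ip{\zeta_i}{v}|\ge\rho/2$. That inequality thus has conditional probability at least $1/2$. The conditional mean of $\|v\|^2$ is $k$, so $\|v\|>r$ has conditional probability at most $1/4$. Therefore
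\[
\Prob_v\big(\|v\|\le r,\ |\ip{\zeta_i}{v}|\ge\rho/2\big)\ge\tfrac14\big(1-(1-\alpha_i)^k\big).
\]
Averaging over $i$ and using~\eqref{eq:tail} gives $\E_i[1-(1-\alpha_i)^k]\le B/(4N)$. By Markov's inequality and $B/N\le1/2$, with probability at least $3/4$ over $i$,
\[
e^{-k\alpha_i}\ge(1-\alpha_i)^k\ge1-B/N\ge e^{-2B/N}.
\]
Since $k\ge\frac12(\rho/212)^2$, we conclude that
\begin{equation}\label{eq:alpha}
\Prob_i\Big(\sqrt{\alpha_i}>\frac{424}\rho\sqrt{B/N}\Big)\le\frac14 .
\end{equation}

\medskip\noindent\emph{Step 3: choosing one sample.}
Consider the four inequalities
\[
\|\Lambda(X_i)\|\le32,\qquad \sqrt{\alpha_i}\le\frac{424}\rho\sqrt{B/N},\qquad \|Z_i\|_F\le2\sqrt{2B},\qquad |\ip{Z_i}{M/\rho}|\le10 .
\]
By \eqref{eq:Lambda}, \eqref{eq:alpha}, \eqref{eq:N1} and \eqref{eq:N2}, they fail with probabilities at most $1/4$, $1/4$, $1/4$ and $1/5$. We can therefore fix an index $i$ that satisfies all four. By~\eqref{eq:N4}, $\|X_i\|_F\le3\sqrt{2B}$.

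Let $a_j=p_j\xi_{ij}\ip{\eta_i}{w_j}$. Then
\[
\sum_ja_j=\ip{X_i}{M/\rho}\ge\rho-10>0 .
\]
In particular, the nonnegative numbers $p_j\xi_{ij}$ are not all zero, so $\pi_j=p_j\xi_{ij}/\ip{\xi_i}{p}$ defines a probability vector. Since $a_j=\pi_j\ip{\zeta_i}{w_j}$, the indices outside $J_i$ contribute at most $\rho/2$ to the sum. Thus
\[
\sum_{j\in J_i}a_j\ge\rho/2-10\ge0.45\rho .
\]
Using $p_j\xi_{ij}\ge0$ and the Cauchy--Schwarz inequality,
\begin{align*}
(0.45\rho)^2&\le\Big(\sum_{j\in J_i}p_j\xi_{ij}\Big)\Big(\sum_jp_j\xi_{ij}\ip{\eta_i}{w_j}^2\Big)
\le\sqrt{\alpha_i}\,\|\xi_i\|\,\ip{\Lambda(X_i)}{\eta_i}\\
&\le\sqrt{\alpha_i}\,\|X_i\|_F\,\|\Lambda(X_i)\|
\le\frac{424}\rho\sqrt{\frac BN}\cdot3\sqrt{2B}\cdot32 .
\end{align*}
Since $424\cdot96\sqrt2/0.45^2<285000<66^3$, this gives $\rho^3\le66^3B/\sqrt N$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\mathcal F$ be the class of networks~\eqref{eq:net} with $\|U\|_F\le R_U$ and $\dist_1(V)\le K(B,N)\vep/\mu$. This class does not depend on the sample, and by Theorem~\ref{thm:main} it contains every network in the statement.

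For $\phi_\theta\in\mathcal F$, let $\tilde V$ be a best approximation of $V$ of rank at most one. Write $\phi_\theta=f+h$ with $f(x)=U\sigma(\tilde Vx+b)$. If $v_j^\top$ and $\tilde v_j^\top$ are the rows of $V$ and $\tilde V$, then
\[
h=\sum_{j:\,v_j\ne\tilde v_j}R\,U_j\|v_j-\tilde v_j\|\,h_j,\qquad
h_j(x)=\frac{\sigma(v_j^\top x+b_j)-\sigma(\tilde v_j^\top x+b_j)}{R\|v_j-\tilde v_j\|}.
\]
Each $h_j$ is a network of width two that is bounded by $1$ on $\mathcal X$. By (F1) and (F2), the class of all such networks has $\Rad\le C\sqrt{n/N}$. The absolute values of the coefficients of the $h_j$ sum to at most $R\|U\|_F\|V-\tilde V\|_F\le\Delta$. Taking absolutely convex hulls does not change $\Rad$. Hence $|h|\le\Delta$, and the class of all remainders $h$ has $\Rad\le C\Delta\sqrt{n/N}$.

Write $\tilde V=ac^\top$ and $c^\top x=\sigma(c^\top x)-\sigma(-c^\top x)$. This represents $f$ as a three-layer ReLU network with $m+2$ hidden units and $O(m+n)$ parameters. Clipping is monotone, so it does not increase the pseudo-dimension. By (F1) and (F2), the class of all functions $[f]_{L+\Delta}$ has
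\[
\Rad\le C(L+\Delta)\sqrt{(m+n)\ln(2m)/N}.
\]
Since $|h|\le\Delta$, we have $[f+h]_L=[\,[f]_{L+\Delta}+h\,]_L$. Thus $\phi_\theta$ and $[f]_{L+\Delta}+h$ have the same loss. The bound follows from (F3), applied to the class of these sums, and the subadditivity of $\Rad$. If $\vep=0$, then $h=0$ and the bound on $U$ is not used.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
By Bertrand's postulate there is a prime $q$ with $N^{1/3}\le q\le2N^{1/3}$. As $N\ge64$, we have $q\ge5$ and $q^2\le N\le q^3$. Let $N'=q^2\lfloor N/q^2\rfloor$ and $\nu=N'/N$. Then $\nu\ge1/2$ and $N-N'<q^2$.

\medskip\noindent\emph{Step 1: a family of rank-one matrices.}
Let $\mathcal P$ consist of the polynomials in $\F_q[T]$ of degree at most two whose coefficient of $T^2$ lies in a fixed set of $\lfloor N/q^2\rfloor$ values. Then $|\mathcal P|=N'$. Index coordinates by $(s,t)\in\F_q^2$, let $\one$ be the all-ones vector, and put
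\[
\xi_P(s,t)=\begin{cases}1&\text{if }P(s)=t,\\0&\text{otherwise,}\end{cases}\qquad
\eta_P=\xi_P-\frac1q\one,\qquad Y_P=\xi_P\eta_P^\top .
\]
Let $\Pi$ be the orthogonal projection onto the vectors whose sum on each set $\{s\}\times\F_q$ is zero. It has rank $q^2-q$, and $\Pi\eta_P=\eta_P$. For uniform $P\in\mathcal P$, the values $P(s)$ are uniform and pairwise independent. Comparing entries gives
\begin{equation}\label{eq:means}
\frac1{N'}\sum_{P\in\mathcal P}\xi_P=\frac1q\one,\qquad \frac1{N'}\sum_{P\in\mathcal P}Y_P=\frac1q\Pi .
\end{equation}
We claim that, for real coefficients $c_P$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{P\in\mathcal P}c_PY_P\Big\|_F^2\le2q^2\sum_{P\in\mathcal P}c_P^2\qquad\text{whenever }\sum_{P\in\mathcal P}c_P=0 .
\end{equation}
Extend $c$ by zero to the additive group of all polynomials of degree at most two. If $P$ and $P'$ agree at exactly $e$ points, then $\ip{\xi_P}{\xi_{P'}}=e$ and $\ip{\eta_P}{\eta_{P'}}=e-1$. Hence $\ip{Y_P}{Y_{P'}}=\kappa(P-P')$, where
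\[
\kappa(P)=\#\{(s,s')\in\F_q^2:\ s\ne s',\ P(s)=P(s')=0\}.
\]
The Gram matrix is thus a convolution. It is diagonalized by the characters $P\mapsto\exp(2\pi\mathrm i\lambda(P)/q)$, where $\lambda$ ranges over the $\F_q$-linear functionals. The polynomials that vanish at $s\ne s'$ are the $q$ scalar multiples of $(T-s)(T-s')$. So the eigenvalue belonging to $\lambda$ is
\[
q\cdot\#\{(s,s'):\ s\ne s',\ \lambda(T^2)-(s+s')\lambda(T)+ss'\lambda(1)=0\}.
\]
For $\lambda\ne0$, the left side of this equation is a nonzero polynomial of degree at most two in $(s,s')$, which has at most $2q$ zeros. The eigenvalue is then at most $2q^2$. As $c$ is orthogonal to the trivial character,~\eqref{eq:gram} follows.

\medskip\noindent\emph{Step 2: all batch averages are close to the mean.}
List the $Y_P$ together with $N-N'$ zero matrices as $Y_1,\dots,Y_N$. Their mean is $\nu\Pi/q$. For a batch $S$, put $c_i=1/B-1/N$ for $i\in S$ and $c_i=-1/N$ otherwise. Then $\sum_ic_i=0$ and $\|c\|^2=1/B-1/N$.

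Let $c'$ and $c''$ be the restrictions of $c$ to $\mathcal P$ and to the remaining indices. The sum $\tau$ of the entries of $c'$ is minus that of $c''$, so $|\tau|\le q\|c''\|$. By~\eqref{eq:means},
\[
\sum_ic_iY_i=\sum_{P\in\mathcal P}\Big(c_P-\frac\tau{N'}\Big)Y_P+\frac\tau q\Pi .
\]
Centering does not increase the norm of $c'$, and $\|\Pi\|_F\le q$. Therefore~\eqref{eq:gram} gives
\begin{equation}\label{eq:dev}
\Big\|\frac1B\sum_{i\in S}Y_i-\frac\nu q\Pi\Big\|_F\le\sqrt2\,q\|c'\|+q\|c''\|\le\sqrt3\,q\sqrt{\frac{N-B}{BN}}\eqqcolon\vep_0 .
\end{equation}

\medskip\noindent\emph{Step 3: realization at a critical point.}
Choose $R>\sqrt{q\mu/\mu_b}$ and set
\[
a=\frac{\nu\vep}{\mu q\vep_0},\qquad \beta=\frac{\mu a}{\mu_bR},\qquad h=aR\Big(1-\frac1q\Big)+\beta .
\]
Define $r,u>0$ by $ru=\mu aq/(\nu R)$ and $u/r=\nu h/(q\mu_U)$. Take $m=n=q^2$ and
\[
V=a\Pi,\qquad b=\beta\one,\qquad U=u\one^\top .
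\]
The samples are $x_P=R\eta_P$ with label $y_P=\phi_\theta(x_P)+r$ for $P\in\mathcal P$, together with $N-N'$ copies of $(0,\phi_\theta(0))$. The latter have zero residual and pre-activations $\beta>0$.

The vector $Vx_P+b$ equals $h>0$ on the support of $\xi_P$. Elsewhere it equals $\beta-aR/q$, which is negative by the choice of $R$. So no pre-activation vanishes, $\sigma(Vx_P+b)=h\xi_P$, and $G_P=-ruR\,Y_P$. By~\eqref{eq:means},
\[
\nabla_V\mathcal L=\Big(\mu a-\frac{ruR\nu}q\Big)\Pi,\quad
\nabla_b\mathcal L=\Big(\mu_b\beta-\frac{ru\nu}q\Big)\one,\quad
\nabla_U\mathcal L=\Big(\mu_Uu-\frac{rh\nu}q\Big)\one^\top .
\]
All three vanish by our choices. By~\eqref{eq:dev}, every batch gradient in $V$ has norm at most $ruR\vep_0=\vep$, so Assumption~\ref{ass} holds. Finally, for $k\le N^{2/3}/4\le q^2/4$,
\[
\dist_k(V)=a\sqrt{q^2-q-k}\ge\frac{aq}{\sqrt2}=\frac{\nu\vep}{\sqrt2\,\mu\vep_0}\ge\frac1{4\sqrt6\,N^{1/3}}\sqrt{\frac{BN}{N-B}}\;\frac\vep\mu ,
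\]
and $4\sqrt6<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower3}]
Let $\ell=\ln(N/B)\ge\ln2$. If $B^{1/4}/\sqrt\ell\le10$, the example~\eqref{eq:trivial} suffices. Otherwise $\ell<\sqrt B/100$, and $d=\lceil\ell\sqrt B\rceil$ satisfies $4\le d\le2\ell\sqrt B\le B$.

\medskip\noindent\emph{Step 1: the inputs.}
We find distinct $x_1,\dots,x_N\in\R^d$ such that
\begin{equation}\label{eq:gauss}
\Big\|\frac1B\sum_{i\in S}x_ix_i^\top-I_d\Big\|_F\le60\ell\qquad\text{for every batch }S .
\end{equation}
A $B\times d$ standard Gaussian matrix $\Gamma$ satisfies $\E\|\Gamma\|_2\le\sqrt B+\sqrt d\le2\sqrt B$ \cite[Section~7.3]{vershynin}. Direct computation gives $\E\|\Gamma^\top\Gamma-BI_d\|_F^2=Bd(d+1)\le2Bd^2$. By Markov's inequality, the closed set
\[
\mathcal G=\{\Gamma:\ \|\Gamma\|_2\le8\sqrt B,\ \|\Gamma^\top\Gamma-BI_d\|_F\le3d\sqrt B\}
\]
has Gaussian measure at least $1-\frac14-\frac29>\frac12$. By Gaussian isoperimetry \cite[Section~5.2]{vershynin}, the Frobenius distance from $\Gamma$ to $\mathcal G$ exceeds $t$ with probability at most $e^{-t^2/2}$.

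Take independent standard Gaussian vectors $x_i$ and $t=\sqrt{6B\ell}$. There are at most $(eN/B)^B=e^{B(1+\ell)}$ batches, and $e^{B(1+\ell)-3B\ell}<1$. So we can choose distinct $x_i$ such that, for every batch $S$, the matrix $\Gamma_S$ with rows $x_i^\top$, $i\in S$, equals $\Gamma_0+E$ for some $\Gamma_0\in\mathcal G$ and $\|E\|_F\le t$. Expanding the product gives
\[
\frac1B\|\Gamma_S^\top\Gamma_S-BI_d\|_F\le\frac{3d\sqrt B+16\sqrt B\,t+t^2}B\le6\ell+16\sqrt{6\ell}+6\ell\le60\ell ,
\]
where the last step uses $\ell\ge\ln2>2/3$. This proves~\eqref{eq:gauss}.

\medskip\noindent\emph{Step 2: the network.}
Set $a=\vep/(60\ell\mu)$ and $V=aI_d$. Choose $b$ so that all entries of the distinct vectors $h_i=Vx_i+b$ are positive.

A two-layer ReLU network $\psi$ can be given any prescribed gradients at $h_1,\dots,h_N$. To see this, choose a basis of $\R^d$ such that, for each basis vector $w$, the numbers $\ip{w}{h_i}$ are distinct. A generic basis has this property. Let $\tau>0$ be smaller than all gaps between these numbers. The function
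\[
h\mapsto\sigma(\ip{w}{h-h_i}+\tau)-\sigma(\ip{w}{h-h_i}-\tau)
\]
has gradient $w$ near $h_i$ and gradient zero near every other $h_j$. Linear combinations of these functions realize arbitrary gradients.

Choose $\psi$ with $\nabla\psi(h_i)=\mu a\,x_i$ for all $i$. Let $\phi(x)=\psi(\sigma(Vx+b))$ and $y_i=\phi(x_i)+1$. The gradient of $\frac12|\phi(x_i)-y_i|^2$ in $V$ is $G_i=-\mu a\,x_ix_i^\top$, so $H_i=\mu a(I_d-x_ix_i^\top)$. Assumption~\ref{ass} now follows from~\eqref{eq:gauss}. Finally,
\[
\dist_2(V)=a\sqrt{d-2}\ge a\sqrt{\frac{\ell\sqrt B}2}=\frac{B^{1/4}}{60\sqrt{2\ell}}\,\frac\vep\mu\ge\frac1{100}\Big(1+\frac{B^{1/4}}{\sqrt\ell}\Big)\frac\vep\mu ,
\]
because $B^{1/4}/\sqrt\ell>10$.
\end{proof}

\end{document}
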